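\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{How far from exchangeable is a stationary almost conditionally identically distributed sequence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Kallenberg, a stationary sequence that is conditionally identically distributed (c.i.d.) is exchangeable. We determine what is left of this theorem when the sequence is only almost c.i.d., in the sense that its one-step and two-step predictive distributions differ by at most $\eps$ in total variation. On an alphabet of $k$ letters, the largest possible total variation distance between $n$ consecutive observations and the mixtures of i.i.d.\ laws is of order $\min\{1,n\sqrt{\eps\log(kn)}\}$, with absolute constants. The only exceptions are binary blocks of length two and three, for which the order is $\eps^{2/3}$. On a general Polish space we give, for every marginal law, a necessary and sufficient condition on $n$ and $\eps$ for this distance to vanish. In particular, Kallenberg's theorem is stable in total variation exactly when the marginal is discrete. The upper bounds follow from an inequality that does not need stationarity and provides a rate for asymptotic exchangeability.
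\end{abstract}

\section{Introduction}

Consider random variables $X=(X_t)_{t\ge1}$ with values in a Polish space $(E,\mathcal E)$, and write $\cG_t=\sigma(X_1,\dots,X_t)$. The sequence is conditionally identically distributed (c.i.d.) when $X_{t+1}$ and $X_{t+2}$ have the same conditional law given $\cG_t$, for each $t\ge0$ \cite{kal88,bpr04}. Battiston and Cappello \cite{bc25,bc26} call it $\xi$-a.c.i.d.\ when these two laws are within total variation distance $\xi_t$; see Definition~\ref{def:acid}. The basic link with Bayesian modelling is Proposition~2.1 of Kallenberg \cite{kal88}: a sequence is exchangeable if and only if it is stationary and c.i.d.

The c.i.d.\ property serves as a coherence condition in Bayesian predictive inference \cite{bdpr21,fhw23,fp25}, and its approximate versions accommodate predictive rules that are not exact martingales \cite{bc25,bc26,lpr26}. The theory of these versions is asymptotic. For instance, Theorem~2 of \cite{bc26} shows that the shifted sequence converges in distribution to an exchangeable one if $\sum_t\xi_t<\infty$ a.s. Dreassi et al.\ \cite{dlpr26} have stressed how little such convergence implies by itself.

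We ask instead whether Kallenberg's theorem is stable. Suppose that $X$ is stationary and that $\xi_t$ equals a small constant $\eps$. Must $(X_1,\dots,X_n)$ be nearly exchangeable, and for how large an $n$? The parameters are not summable, and shifting does not change the law, so the limit theorems above are silent. Moreover, the hypothesis involves no permutation of the observations. In full generality the answer is negative.

\begin{example}\label{ex:cantor}
Let $E=\{0,1\}^{\mathbb N}$. Let $(J_t)$ be the stationary Markov chain on $\{1,2,\dots\}$ that increases by one with probability $1-\eps$ and returns to $1$ otherwise. Draw $X_1$ uniformly, independently of $(J_t)$. To obtain $X_{t+1}$, copy the first $J_t-1$ digits of $X_t$, flip digit $J_t$, and complete the string with fresh fair digits. The sequence $X$ is stationary. Given $(X_s,J_s)_{s\le t}$, the variable $X_{t+1}$ is uniform on a cylinder, and $X_{t+2}$ is uniform on the same cylinder unless $J_{t+1}=1$. So we may take $\xi_t=\eps$, by Lemma~\ref{lem:closure} below.

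With probability $(1-\eps)^{n-2}$, the first position at which $X_t$ and $X_{t+1}$ disagree is strictly increasing in $t=1,\dots,n-1$. At most two of the $n!$ orderings of $n$ strings have this property: as long as three or more strings remain, the first one must be the only one in the minority at the first position where they do not all agree. Hence the law of $(X_1,\dots,X_n)$ is at distance at least $(1-\eps)^{n-2}-2/n!$ from every exchangeable law. For $n=3$, this is $2/3-\eps$.
\end{example}

The purpose of this paper is to find exactly when, and at what rate, stability does hold. Let $\omega_k(n,\eps)$ be the largest total variation distance between a block of length $n$ of such a sequence on $k$ letters and the set of mixtures of i.i.d.\ laws. Our main result, Theorem~\ref{thm:finite}, is that
\begin{equation}\label{eq:main}
\omega_k(n,\eps)\asymp\min\big\{1,\;n\sqrt{\eps\log(kn)}\big\}
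\end{equation}
for all $k,n\ge2$ and $\eps\in(0,1]$, except that $\omega_2(2,\eps)\asymp\omega_2(3,\eps)\asymp\eps^{2/3}$. Thus exchangeability is guaranteed up to lengths $o\big((\eps\log(k/\eps))^{-1/2}\big)$ and no further. The logarithm is present even for binary sequences. Theorem~\ref{thm:marginal} gives the corresponding necessary and sufficient condition for every marginal law on a Polish space. If only the entropy of the marginal is bounded, the critical length drops to $\eps^{-1/3}$. The upper bounds rest on Theorem~\ref{thm:rate}, which applies to non-stationary sequences as well. It complements Theorem~2 of \cite{bc26} with a rate in total variation when the predictive densities are bounded.

Earlier quantitative forms of de Finetti's theorem start from a symmetry under permutations. This symmetry is exact, on a finite vector, in Diaconis and Freedman \cite{df80} and in Berta, Gavalakis and Kontoyiannis \cite{bgk23}, and approximate in the local exchangeability of Campbell et al.\ \cite{csyjb23}. In the present setting the symmetry is the conclusion, and we know of no earlier quantitative form of Kallenberg's theorem.

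Our upper bound uses the telescoping of entropy found in \cite{bgk23} and in Neyman's bound on the variation of a martingale of probabilities \cite{ney13}. Neyman also shows that a factor $\sqrt{\log k}$ is necessary in his problem by taking products of binary martingales, an idea that we adapt in Proposition~\ref{prop:many}. Example~\ref{ex:cantor} is built on the halving martingale that he attributes to B.~Weiss. The factor $\sqrt{\log n}$ in \eqref{eq:main} has no counterpart in those results. It arises because a drift of size $\eps$ can keep a predictive probability spread over many orders of magnitude.

Section~\ref{sec:def} contains the definitions and two further examples. Section~\ref{sec:rate} proves the upper bound, Section~\ref{sec:finite} treats finite alphabets, and Section~\ref{sec:marginal} treats a given marginal. The Appendix collects auxiliary results, one Gaussian computation, and the analysis of blocks of length at most four.\vspace{0.3cm}

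\noindent\textbf{Notation}: We write $X_{s:t}=(X_s,\dots,X_t)$, take $\cG_0$ to be trivial, and set $\E_t(\cdot)=\E(\cdot\,|\,\cG_t)$. The predictive distribution $P_t$ is a regular version of $\PP(X_{t+1}\in\cdot\,|\,\cG_t)$. The law of $Y$ is $\cL(Y)$, the $n$-fold product of a measure $\lambda$ is $\lambda^n$, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Indicators are written $\I(\cdot)$, $\delta_x$ is the unit mass at $x$, $u_+=\max(u,0)$, and $\sgn(0)=0$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Stationary $\xi$-a.c.i.d.\ Random Variables}\label{sec:def}

\begin{definition}[\cite{bc25,bc26}]\label{def:acid}
Let $\xi=(\xi_t)_{t\ge0}$ be non-negative and adapted to $(\cG_t)$. The sequence $X$ is \emph{$\xi$-a.c.i.d.} if, for every $t\ge0$,
\begin{equation}\label{eq:acid}
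\TV\big(\PP(X_{t+2}\in\cdot\,|\,\cG_t),\,\PP(X_{t+1}\in\cdot\,|\,\cG_t)\big)\le\xi_t\qquad\text{a.s.}
\end{equation}
When all the $\xi_t$ equal a constant $\eps\in(0,1]$, we say that $X$ is \emph{$\eps$-a.c.i.d.}
\end{definition}

\begin{definition}[Distance from exchangeability]
For $n\ge2$, let
\[
\Delta_n(X):=\inf_Z\TV\big(\cL(X_{1:n}),\cL(Z_{1:n})\big),
\]
where $Z$ ranges over infinite exchangeable sequences on $E$, that is, over mixtures of i.i.d.\ sequences. We denote by $\omega_k(n,\eps)$ the supremum of $\Delta_n(X)$ over stationary $\eps$-a.c.i.d.\ sequences on a set with $k$ elements. We denote by $\omega_\pi(n,\eps)$ the supremum over stationary $\eps$-a.c.i.d.\ sequences with $\cL(X_1)=\pi$.
\end{definition}

The quantity $\omega_k(n,\eps)$ is non-decreasing in $k$, $n$ and $\eps$. For lower bounds, call a measurable $T:E^n\to[-1,1]$ \emph{balanced} if its average over the $n!$ permutations of its arguments is identically zero. This holds, for example, if some fixed permutation changes the sign of $T$. A balanced function has mean zero under every permutation-invariant law, so
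\begin{equation}\label{eq:test}
\Delta_n(X)\ge\tfrac12\,\E\,T(X_{1:n}).
\end{equation}
It stays balanced when it is regarded as a function of more than $n$ variables, and when the same map is applied to each of its arguments.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] If \eqref{eq:acid} holds with $\xi_t=\eps$ and with $\cG_t$ replaced by larger $\sigma$-fields $\cF_t$, then $X$ is $\eps$-a.c.i.d.
\item[(b)] Let $X$ be stationary and $\eps$-a.c.i.d., and let $\kappa$ be a Markov kernel from $E$ to a Polish space. If, given $X$, the $Y_t$ are independent with laws $\kappa(X_t,\cdot)$, then $Y$ is stationary and $\eps$-a.c.i.d.
\item[(c)] A mixture of two stationary $\eps$-a.c.i.d.\ laws is stationary and $\eps$-a.c.i.d.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take conditional expectations given $\cG_t$ and use the convexity of total variation. For (b), apply (a) with $\cF_t=\sigma(X_{1:t},Y_{1:t})$, since kernels contract total variation. For (c), apply (a) with the label of the mixture component included in $\cF_t$. Stationarity is clear in both cases.
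\end{proof}

Most of our sequences are driven by a Markov chain with a compact state space and a Feller transition kernel. Such a chain has an invariant law, and we always start it from one. In these constructions, $\cF_t$ is generated by the observations and the states up to time $t$.

\begin{example}[Restarts]\label{ex:restart}
Take any c.i.d.\ sequence. After each observation, with probability $\eps$, abandon it and begin an independent copy. Starting with a copy whose age has the stationary geometric law gives a stationary sequence, which is $\eps$-a.c.i.d.\ by Lemma~\ref{lem:closure}(a). This includes Bayesian change point models with geometric segment lengths.
\end{example}

\begin{example}[Exponential smoothing with shrinkage]\label{ex:smooth}
Let $E$ be finite and $a\in[0,1]$. Draw $X_{t+1}$ from $Q_t$, and set
\[
Q_{t+1}=(1-\eps)\big((1-a)Q_t+a\,\delta_{X_{t+1}}\big)+\eps\pi .
\]
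For $\eps=0$, this is the c.i.d.\ exponential smoothing rule of \cite{bdpr21}. Since $\E(Q_{t+1}|\cF_t)-Q_t=\eps(\pi-Q_t)$, the stationary version is $\eps$-a.c.i.d.\ whatever the learning rate $a$.
\end{example}

In both examples a single observation can move the prediction by an amount that does not vanish with $\eps$. Condition \eqref{eq:acid} restricts only the mean of such moves. Any control of their size has to come from stationarity, or from averaging over time.

\section{Rates of asymptotic exchangeability}\label{sec:rate}

In this section $X$ need not be stationary, but we make the following assumption.

\begin{assumption}\label{ass:dom}
There are a probability measure $\lambda$ on $E$ and a constant $K\ge1$ such that $P_t\le K\lambda$ a.s.\ for all $t\ge0$.
\end{assumption}

On an alphabet of $k$ letters this always holds, with $\lambda$ uniform and $K=k$. Let $p_t$ be a $\cG_t\otimes\mathcal E$-measurable density of $P_t$ with respect to $\lambda$, with values in $[0,K]$. Fix $n\ge2$ and define
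\[
D_{s,n}:=\TV\big(\PP(X_{s+1:s+n}\in\cdot\,|\,\cG_s),\,P_s^n\big),
\qquad
\Gamma(p,q):=\int_E\frac{(p-q)^2}{\max(p,q)+1/n}\,\di\lambda .
\]
Thus $D_{s,n}$ is the error made by treating the next $n$ observations as an i.i.d.\ sample from the current predictive distribution. Without the term $1/n$, $\Gamma$ would be equivalent to the squared Hellinger distance, and the next lemma would be an inequality of the type proved in \cite{kls86}. The extra term discounts the region where both densities are below $1/n$.

\begin{lemma}\label{lem:lik}
Under Assumption~\ref{ass:dom}, $D_{s,n}^2\le16\,S$ a.s., where $S:=\sum_{t=s+1}^{s+n-1}\E_s\Gamma(p_t,p_s)$.
\end{lemma}
\begin{proof}
All sums and products are over $s<t<s+n$. We have $D_{s,n}=\E_s(1-L)_+$, where $L=\prod_tp_s(X_{t+1})/p_t(X_{t+1})$. Put $e_t=|p_s-p_t|$ and $B_t=\{x:p_t(x)\ge1/n,\ e_t(x)\le p_t(x)/2\}$, and let
\[
U_t=\Big(\frac{p_s}{p_t}(X_{t+1})-1\Big)\I(X_{t+1}\in B_t),\qquad
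V_t=\Big(1-\frac{p_s}{p_t}(X_{t+1})\Big)_+\I(X_{t+1}\notin B_t).
\]
Then $|U_t|\le1/2$, $0\le V_t\le1$ and $L\ge\prod_t(1+U_t)\prod_t(1-V_t)$. Using $1-z\le-\log z$, and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we get
\[
(1-L)_+\le\Big(1-\prod_t(1+U_t)\Big)_++\sum_tV_t\le\Big(-\sum_tU_t\Big)_++\sum_tU_t^2+\sum_tV_t .
\]
Set $u_t=\E_tU_t^2=\int_{B_t}e_t^2/p_t\,\di\lambda$ and $v_t=\int_{B_t^c}e_t\,\di\lambda$. Since $p_s$ and $p_t$ both integrate to one,
\[
-\E_tU_t=\int_{B_t^c}(p_s-p_t)\,\di\lambda,\qquad \E_tV_t=\int_{B_t^c}(p_t-p_s)_+\,\di\lambda ,
\]
so $(-\E_tU_t)_++\E_tV_t\le v_t$. The martingale sum $M=\sum_t(U_t-\E_tU_t)$ satisfies $\E_s(-M)_+=\frac12\E_s|M|\le\frac12(\sum_t\E_su_t)^{1/2}$. Therefore
\begin{equation}\label{eq:uv}
D_{s,n}\le\frac12\Big(\sum_t\E_su_t\Big)^{1/2}+\sum_t\E_s(u_t+v_t).
\end{equation}

Let $m_t=\max(p_t,p_s)+1/n$ and $g_t=e_t^2/m_t$, the integrand of $\Gamma_t:=\Gamma(p_t,p_s)$. There are three regions.
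\begin{itemize}
\item On $B_t$ we have $m_t\le5p_t/2$, so $e_t^2/p_t\le5g_t/2$.
\item On $B_t^c\cap\{p_t\ge1/n\}$ we have $m_t\le e_t+2p_t\le5e_t$, so $e_t\le5g_t$.
\item On $\{p_t<1/n\}$ we have $e_t^2\le g_t(e_t+2/n)$, so $e_t\le g_t+\sqrt{2g_t/n}$.
\end{itemize}
As $\lambda$ is a probability measure, it follows that $u_t\le5\Gamma_t/2$ and $u_t+v_t\le5\Gamma_t+\sqrt{2\Gamma_t/n}$. By \eqref{eq:uv} and the Cauchy--Schwarz inequality,
\[
D_{s,n}\le\big(\sqrt{5/8}+\sqrt2\big)\sqrt S+5S .
\]
This is at most $4\sqrt S$ if $\sqrt S\le1/4$. Otherwise, $D_{s,n}\le1\le4\sqrt S$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $X$ be $\xi$-a.c.i.d.\ and satisfy Assumption~\ref{ass:dom}. Then, for all $n\ge2$ and $N\ge1$,
\begin{equation}\label{eq:rate}
\sum_{s=0}^{N-1}\E D_{s,n}^2\le16\,n(n-1)\log(1+nK)\Big(1+\sum_{t=0}^{N+n-3}\E\xi_t\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\ell=\log(1+nK)$ and $\varphi(u)=\int_0^u\log(1+nv)\,\di v$. On $[0,K]$ we have $0\le\varphi'\le\ell$ and $\varphi''(u)=1/(u+1/n)$. Hence $H_t:=\E\int\varphi(p_t)\,\di\lambda$ lies in $[0,\ell]$, and Taylor's formula gives, for $j\ge1$,
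\[
\tfrac12\E\Gamma(p_{s+j},p_s)\le H_{s+j}-H_s-\sum_{t=s}^{s+j-1}\E\int_E\varphi'(p_s)(p_{t+1}-p_t)\,\di\lambda .
\]
For $t\ge s$, the function $\varphi'(p_s)$ is determined by $\cG_t$ and takes values in $[0,\ell]$. Also, $\E_tP_{t+1}=\PP(X_{t+2}\in\cdot\,|\,\cG_t)$. By \eqref{eq:acid}, the term with index $t$ in the last sum is at most $\ell\,\E\xi_t$ in absolute value.

Now sum over $s=0,\dots,N-1$. The differences $H_{s+j}-H_s$ add up to at most $j\ell$, and each $\xi_t$ occurs at most $j$ times. For $1\le j\le n-1$ this yields
\[
\sum_{s=0}^{N-1}\E\Gamma(p_{s+j},p_s)\le2j\ell\Big(1+\sum_{t=0}^{N+n-3}\E\xi_t\Big).
\]
Summing over $j$ and applying Lemma~\ref{lem:lik} proves \eqref{eq:rate}.
\end{proof}

If $\sum_t\E\xi_t<\infty$, Theorem~\ref{thm:rate} shows that $\sum_sD_{s,n}^2<\infty$ a.s. If we only know that $\E\xi_t\to0$, the predictive distributions need not converge, but $\E D_{s,n}^2$ still tends to zero in the Ces\`aro sense. For stationary sequences, the average over $s$ can be removed.

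\begin{corollary}\label{cor:stat}
Let $X$ be stationary and $\xi$-a.c.i.d., with $\liminf_NN^{-1}\sum_{t<N}\E\xi_t\le\eps$. Under Assumption~\ref{ass:dom},
\[
\Delta_n(X)\le4n\sqrt{\eps\log(1+nK)} .
\]
\end{corollary}
\begin{proof}
For every $s$, the measure $\E P_s^n$ is a mixture of i.i.d.\ laws. Stationarity and convexity give $\Delta_n(X)\le\TV(\cL(X_{s+1:s+n}),\E P_s^n)\le\E D_{s,n}$. So the left side of \eqref{eq:rate} is at least $N\Delta_n(X)^2$. Divide by $N$ and take the lower limit.
\end{proof}

For example, a permutation test of level $\alpha$ applied to $n$ consecutive observations of such a sequence rejects with probability at most $\alpha+4n\sqrt{\eps\log(1+nK)}$. On a finite alphabet, this covers Examples~\ref{ex:restart} and~\ref{ex:smooth}, uniformly in the underlying c.i.d.\ law and in the learning rate.

\section{Sharp stability on finite alphabets}\label{sec:finite}

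The two logarithms in \eqref{eq:main} have different causes, and we give one construction for each. In the first, $d$ independent martingales are kept in equilibrium by resetting all of them at once. In total variation, this costs no more than the probability of the reset.

\begin{proposition}\label{prop:many}
Let $d\ge1$, $n\ge2$ and $\rho,\eps\in(0,1]$. There is a stationary $\eps$-a.c.i.d.\ sequence $X$ on $4^d+1$ letters, one of which has probability $1-\rho/n$ while the others are equally likely, and a balanced function $T$ such that
\[
\E\,T(X_{1:n})\ge c\rho^2\min\{1,n\sqrt{\eps d}\}.
\]
\end{proposition}
\begin{proof}
Let $r=\min\{n^2\eps,1/(2d)\}$ and $a=\sqrt r/2$. For $\theta\in[-1,1]^d$, let $R_\theta$ be the law of a pair $(U,V)\in\{\pm1\}^d\times\{\pm1\}^d$ whose $2d$ coordinates are independent, with $\E U_l=0$ and $\E V_l=\theta_l$. Given the state $\theta_j$, draw $Y_{j+1}=(U_{j+1},V_{j+1})$ from $R_{\theta_j}$. Independently, with probability $r$, reset the state to $\theta_{j+1}=0$. Otherwise put
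\[
\theta_{j+1,l}=\theta_{j,l}+a(1-|\theta_{j,l}|)U_{j+1,l},\qquad l=1,\dots,d .
\]
The invariant law is obtained by running this recursion from $0$ for a geometric number of steps, with mean $(1-r)/r$. Given that number, the coordinates of $\theta_0$ are independent and symmetric. Hence $Y_1$ is uniform and $\E\theta_{0,l}^2\le a^2/r=1/4$. Since $R_\theta$ is affine in each $\theta_l$,
\begin{equation}\label{eq:reset}
\E(R_{\theta_{j+1}}|\,\theta_j)=(1-r)R_{\theta_j}+rR_0 .
\end{equation}

Put $z=d^{-1/2}$ and $g((u,v),(u',v'))=\sin(z\sum_lu_lv'_l)$. Then $\E g(Y_2,Y_1)=0$, because $U_2$ is symmetric and independent of $V_1$. Similarly, $g(Y_1,Y_2)$ has mean zero given a reset at the first step. Given $\theta_0$ and no such reset, the signs $U_{1,l}V_{2,l}$ are independent with means $m_l=a(1-|\theta_{0,l}|)$. The conditional mean of $g(Y_1,Y_2)$ is then the imaginary part of $\prod_l(\cos z+im_l\sin z)$.

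This product has modulus at least $\cos^dz\ge1/2$. Its argument $\sum_l\arctan(m_l\tan z)$ is at least $z\sum_lm_l$, by concavity, and at most $da\tan z\le2a\sqrt d\le1$. So its imaginary part is at least $z\sum_lm_l/4$. Since $\E m_l\ge a/2$ and $r\le1/2$,
\begin{equation}\label{eq:asym}
\E g(Y_1,Y_2)-\E g(Y_2,Y_1)\ge\sqrt{rd}/32 .
\end{equation}

We now slow the sequence down. Let $(I_t)$ be independent Bernoulli$(\rho/n)$ variables, independent of everything else, and let $\nu_t=I_1+\dots+I_t$. Put $X_t=Y_{\nu_t}$ if $I_t=1$, and let $X_t$ be a new letter $*$ otherwise. The sequence $X$ is driven by the stationary chain $(\theta_{\nu_t})$ and has the stated marginal. By \eqref{eq:reset},
\[
\PP(X_{t+2}\in\cdot\,|\,\cF_t)-\PP(X_{t+1}\in\cdot\,|\,\cF_t)=(\rho/n)^2\,r\,(R_0-R_{\theta_{\nu_t}}),
\]
so $X$ is $\eps$-a.c.i.d.

If $y,y'$ are the first two entries of $x_{1:n}$ other than $*$, let $T(x_{1:n})=(g(y,y')-g(y',y))/2$. Let $T=0$ if there are fewer than two such entries. Exchanging those two entries changes the sign of $T$, so $T$ is balanced. Finally, $\PP(\nu_n\ge2)\ge\PP(\nu_n=2)\ge\rho^2/(2e)$, and \eqref{eq:asym} gives $\E T(X_{1:n})\ge c\rho^2\sqrt{rd}$.
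\end{proof}

The second construction is modelled on a Wright--Fisher diffusion with weak mutation. A drift of size $\eps$ suffices to hold a success probability, most of the time, in a range of logarithmic width $\asymp\log n$, although the learning rate is as large as $c\sqrt{\eps\log n}$. We switch learning on and off in a way that can be read from the data, so that it produces an asymmetry of first order.

\begin{proposition}\label{prop:binary}
Let $n\ge4$ and $\eps\in(0,1]$. There is a stationary $\eps$-a.c.i.d.\ sequence $X$ on $\{0,1\}$ and a balanced function $T$ such that
\[
\E\,T(X_{1:n})\ge c\min\{1,n\sqrt{\eps\log n}\}.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:short}(a) in the Appendix covers $n=4$, and hence any bounded range of $n$. By discarding up to two coordinates, we may therefore assume that $n=3m$ and that $n$ exceeds a suitable absolute constant. Decreasing $\eps$ if necessary, we may also assume that
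\[
a:=\sqrt{\eps\log n/600}\le\frac1{400n}.
\]
For large $n$ we have $\eps\le a^2$. We will show that $\E T(X_{1:n})\ge na/40$.

Let $q_-=n^{-5/6}$, $q_+=n^{-1/2}$ and $L=\frac16\log n$. Define a continuous function $b$ on $[0,1]$ by
\[
b(q)=L^{-1}\log(n^{-2/3}/q)\ \text{ on }[q_-,q_+],\qquad b=1\ \text{ on }[0,q_-],\qquad b=-1\ \text{ on }[q_+,1].
\]
The state is $(q_t,\chi_t)\in[0,1]\times\{0,1\}$. Draw $X_{t+1}$ from Bernoulli$(q_t)$ and set
\begin{equation}\label{eq:wf}
q_{t+1}=q_t+a\chi_t(X_{t+1}-q_t)+\eps b(q_t),\qquad
\chi_{t+1}=\begin{cases}1&\text{if }X_{t+1}=1,\\1-\chi_t&\text{if }X_{t+1}=0.\end{cases}
\end{equation}
Considering $q_t\le n^{-2/3}$ and $q_t>n^{-2/3}$ separately shows that $0<q_{t+1}<1$. The stationary version is $\eps$-a.c.i.d., because $\E(q_{t+1}|\cF_t)-q_t=\eps b(q_t)$.

First, we locate $q_0$. Let $G$ be a primitive of $b$ and $\zeta=q_1-q_0$, so that $|\zeta|\le2a\le q_-/2$. The derivative $b'(u)$ equals $-1/(Lu)$ on $(q_-,q_+)$ and vanishes outside $[q_-,q_+]$. If some $u\in[q_-,q_+]$ lies between $q_0$ and $q_1$, then $q_-/2\le q_0\le3u/2$. Hence
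\[
G(q_1)-G(q_0)\ge b(q_0)\zeta-\frac{\zeta^2}{Lq_0}\,\I(q_0\ge q_-/2).
\]
On $\{q_0\ge q_-/2\}$ we have $\E(\zeta^2|\cF_0)\le a^2q_0+\eps^2\le2a^2q_0$. Taking expectations and using stationarity gives $\eps\,\E b(q_0)^2\le2a^2/L=\eps/50$. Consequently
\begin{equation}\label{eq:range}
\PP\big(q_0\notin[q_-,q_+]\big)\le1/50 .
\end{equation}

Next, we expand the law $\mu$ of $X_{1:n}$ given $q_0=q\in(0,1)$ and $\chi_0$. Let $(q'_t)$ follow \eqref{eq:wf} without the term $\eps b$, from the same initial state, and let $\mu'$ be the law that it generates. Along any fixed binary string, $|q_t-q_t'|\le t\eps$. So $\TV(\mu,\mu')\le n^2\eps/2\le n^2a^2/2$.

Write $\E^q$ for expectation when $X_1,\dots,X_n$ are i.i.d.\ Bernoulli$(q)$, and put
\[
Z_i=\frac{X_i-q}{\sqrt{q(1-q)}},\qquad h_i=\frac{q_i'-q}{\sqrt{q(1-q)}},\qquad
\Lambda=\sum_{1\le i<j\le n}\chi_{i-1}Z_iZ_j .
\]
The density of $\mu'$ with respect to the i.i.d.\ law is $\prod_{j\le n}(1+h_{j-1}Z_j)$. Moreover, $h_0=0$ and $h_i=(1-a\chi_{i-1})h_{i-1}+a\chi_{i-1}Z_i$, so $\E^qh_i^2\le ia^2$. By Lemma~\ref{lem:product} in the Appendix, the density is within $6n^2a^2$ of $1+\sum_jh_{j-1}Z_j$ in $L^1$. Furthermore,
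\[
h_j-a\sum_{i\le j}\chi_{i-1}Z_i=-a\sum_{i\le j}\chi_{i-1}h_{i-1}
\]
has $L^2$ norm at most $a^2n^{3/2}$. By orthogonality of martingale differences, $\sum_jh_{j-1}Z_j$ is within $n^2a^2$ of $a\Lambda$ in $L^2$. Also, $\E^q\Lambda^2\le n^2$. Thus every balanced $T$ satisfies
\begin{equation}\label{eq:expand}
\Big|\int T\,\di\mu-a\,\E^q(T\Lambda)\Big|\le8n^2a^2,\qquad|\E^q(T\Lambda)|\le n .
\end{equation}

It remains to choose $T$, which must not depend on the state. Split $\{1,\dots,n\}$ into consecutive blocks $A_1,A_2,A_3$ of length $m$. For $i\in A_r$, count the consecutive zeros that immediately precede position $i$ within $A_r$. Let $\tau_i=1$ if this number is even, and $\tau_i=-1$ if it is odd. Define
\begin{equation}\label{eq:T}
T=\sgn\Big(\sum_{i\in A_2}\tau_iX_i\Big)\,\sgn\Big(\sum_{i\in A_3}X_i-\sum_{i\in A_1}X_i\Big).
\end{equation}
Exchanging the first and third blocks changes the sign of $T$, so $T$ is balanced. Lemma~\ref{lem:gauss} in the Appendix shows that $\E^q(T\Lambda)\ge n/15$ for all $q\in[q_-,q_+]$ and both values of $\chi_0$, once $n$ is large. With \eqref{eq:range} and \eqref{eq:expand}, this gives
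\[
\E T(X_{1:n})\ge na\Big(\frac{49}{50}\cdot\frac1{15}-\frac1{50}-8na\Big)\ge\frac{na}{40}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:finite}
There are absolute constants $c,C>0$ such that the following holds for all $k,n\ge2$ and $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] If $k\ge3$ or $n\ge4$, then
\[
c\min\big\{1,n\sqrt{\eps\log(kn)}\big\}\le\omega_k(n,\eps)\le\min\big\{1,4n\sqrt{\eps\log(1+kn)}\big\}.
\]
\item[(ii)] If $k=2$ and $n\in\{2,3\}$, then $c\,\eps^{2/3}\le\omega_k(n,\eps)\le C\eps^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The upper bound is Corollary~\ref{cor:stat} with $K=k$. For the lower bound we use \eqref{eq:test}. Proposition~\ref{prop:binary} gives $\omega_k(n,\eps)\ge c\min\{1,n\sqrt{\eps\log n}\}$ when $n\ge4$. Lemma~\ref{lem:short}(b) gives the same bound when $k\ge3$ and $n\in\{2,3\}$. This suffices for $k\le4$. For $k\ge5$, Proposition~\ref{prop:many} with $\rho=1$ and $d=\lfloor\log_4(k-1)\rfloor$ also gives $\omega_k(n,\eps)\ge c\min\{1,n\sqrt{\eps\log k}\}$. The larger of the two bounds has the required order.

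(ii) This follows from Lemma~\ref{lem:twothirds} in the Appendix, since $\omega_2(2,\eps)\le\omega_2(3,\eps)$.
\end{proof}

The lower bound in (i) comes from balanced functions. It therefore also holds for the distance to the larger set of all permutation-invariant laws on $E^n$. By Corollary~\ref{cor:stat}, the upper bound in (i) remains valid when $\eps$ only bounds the long-run average of $\E\xi_t$. So neither change of definition affects the order in (i).

\section{Sequences with a given marginal}\label{sec:marginal}

Example~\ref{ex:cantor} has a non-atomic marginal, whereas Theorem~\ref{thm:finite} concerns marginals with finite support. We now treat an arbitrary probability measure $\pi$ on a Polish space $E$. The role of the alphabet size is played by
\[
N_\pi(u):=\min\{|A|:\ A\subset E\text{ finite},\ \pi(A^c)\le u\},\qquad0<u<1,
\]
with $N_\pi(u)=\infty$ if there is no such set.

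\begin{theorem}\label{thm:marginal}
Suppose that $\pi$ is not a point mass. Let $n_j\ge2$ and $\eps_j\in(0,1]$ for $j\ge1$. Then $\omega_\pi(n_j,\eps_j)\to0$ if and only if
\begin{equation}\label{eq:criterion}
n_j^2\,\eps_j\log\big(n_jN_\pi(\eta/n_j)\big)\to0\qquad\text{for every }\eta\in(0,1].
\end{equation}
In particular, for each fixed $n\ge2$, $\lim_{\eps\to0}\omega_\pi(n,\eps)=0$ if and only if $\pi$ is purely atomic.
\end{theorem}
\begin{proof}
We drop the index $j$.

``If'' part: Choose $A$ with $|A|=N_\pi(\eta/n)$ and $\pi(A^c)\le\eta/n$. Replace each observation outside $A$ by a fixed point of $A$. The new sequence is stationary and $\eps$-a.c.i.d., by Lemma~\ref{lem:closure}(b). Its first $n$ terms differ from $X_{1:n}$ with probability at most $\eta$. Corollary~\ref{cor:stat} gives
\begin{equation}\label{eq:truncate}
\omega_\pi(n,\eps)\le\eta+4n\sqrt{\eps\log\big(1+nN_\pi(\eta/n)\big)} .
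\end{equation}
Let $j\to\infty$ and then $\eta\to0$.

``Only if'' part: Suppose that \eqref{eq:criterion} fails. Along a subsequence, $n^2\eps\log(nN_\pi(\eta/n))\ge\gamma$ for some fixed $\eta\in(0,1]$ and $\gamma>0$. Passing to a further subsequence, either $n^2\eps\log n$ is bounded away from zero, or it tends to zero. In both cases we show that $\omega_\pi(n,\eps)$ does not tend to zero.

In the first case, fix a set $A$ with $\alpha:=\pi(A)\in(0,1/2]$. Let $Y$ be any stationary binary $\eps$-a.c.i.d.\ sequence with mean $\alpha$. Replace its ones and zeros by independent draws from $\pi(\cdot\,|A)$ and $\pi(\cdot\,|A^c)$, respectively. The resulting sequence $X$ is stationary and $\eps$-a.c.i.d., with marginal $\pi$. Since $Y_t=\I(X_t\in A)$, we have $\Delta_n(X)\ge\Delta_n(Y)$. So it is enough to find such a $Y$ with $\Delta_n(Y)$ bounded away from zero.

For $n\ge4$, let $u$ be the mean of the sequence in Proposition~\ref{prop:binary}. Let $Y$ be that sequence with probability $\alpha$, and an i.i.d.\ Bernoulli sequence with mean $\alpha(1-u)/(1-\alpha)$ otherwise. Then $Y$ has mean $\alpha$, Lemma~\ref{lem:closure}(c) applies, and $\E T(Y_{1:n})\ge c\alpha\min\{1,n\sqrt{\eps\log n}\}$.

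For $n\in\{2,3\}$, the parameter $\eps$ is bounded away from zero. Take the stationary Markov chain with $\E(Y_{t+1}|Y_t)=\alpha-\alpha\eps(Y_t-\alpha)$. Its one-step and two-step predictions differ by at most $\alpha\eps+(\alpha\eps)^2\le\eps$. The function $(y_1-\alpha)(y_2-\alpha)$ has mean $-\alpha^2(1-\alpha)\eps$ under this chain, and non-negative mean under every mixture of i.i.d.\ laws. This settles the first case.

In the second case, put $L=\gamma/(2n^2\eps)$. Then $L/\log n\to\infty$, and eventually $\log N_\pi(\eta/n)\ge2L-\log n>L$. The set $A$ of atoms of mass greater than $e^{-L}$ has fewer than $e^L$ elements, so $\pi(A^c)>\eta/n$. Let
\[
d=\lfloor L/4\rfloor,\qquad M=4^d\le e^{L/2},\qquad w=\frac{\eta}{2nM}.
\]
Since $ne^{-L/2}\to0$, eventually $M(w+e^{-L})\le\eta/n$. A Borel set of mass at least $w$ that has no atom heavier than $e^{-L}$ contains a Borel set with mass in $[w,w+e^{-L}]$. We can therefore choose, one after another, disjoint sets $C_1,\dots,C_M\subset A^c$ with $w\le\pi(C_i)\le w+e^{-L}$.

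Let $Y$ and $T$ be given by Proposition~\ref{prop:many} with $\rho=\eta/2$, and label the letters $*,1,\dots,M$. Each letter $i\ne*$ has probability $w$. Apply Lemma~\ref{lem:closure}(b) with the kernel
\[
\kappa(i,\cdot)=\pi(\cdot\,|C_i),\qquad\kappa(*,\cdot)=\frac{\pi-w\sum_i\pi(\cdot\,|C_i)}{1-Mw}.
\]
This produces a stationary $\eps$-a.c.i.d.\ sequence $X$ with marginal $\pi$. Let $\psi=i$ on $C_i$ and $\psi=*$ elsewhere. Then $\PP(\psi(X_t)\ne Y_t)=\sum_i(\pi(C_i)-w)\le e^{-L/2}$, and hence
\[
2\Delta_n(X)\ge\E\,T(\psi(X_1),\dots,\psi(X_n))\ge c\eta^2\min\{1,n\sqrt{\eps d}\}-2ne^{-L/2}.
\]
As $n^2\eps d\to\gamma/8$, the right side has a positive limit.

The last assertion follows because $N_\pi(u)$ is finite for all $u$ exactly when $\pi$ is purely atomic.
\end{proof}

In the bounds of \cite{bgk23,ney13}, the logarithm of the alphabet size can be replaced by the entropy of the marginal. In the present problem that replacement is false, and an entropy bound leads to a different exponent.

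\begin{corollary}\label{cor:entropy}
Fix $H>0$, and let $\Pi_H$ be the set of laws on $\mathbb N$ with Shannon entropy at most $H$. Then $\sup_{\pi\in\Pi_H}\omega_\pi(n_j,\eps_j)\to0$ if and only if $n_j^3\eps_j\to0$.
\end{corollary}
\begin{proof}
By Markov's inequality, the atoms of mass less than $e^{-H/u}$ have total mass at most $u$. So $N_\pi(u)\le e^{H/u}$ for $\pi\in\Pi_H$, and sufficiency follows from \eqref{eq:truncate}.

For necessity, take $d=n$ in Proposition~\ref{prop:many}. The marginal has entropy $h(\rho/n)+\rho\log4\le h(\rho/2)+\rho\log4$, where $h$ is the binary entropy function. This is at most $H$ for some $\rho>0$ depending only on $H$. The proposition then gives $\Delta_n(X)\ge c\rho^2\min\{1,\sqrt{n^3\eps}\}$.
\end{proof}

\begin{example}[Light and heavy tails]
If $\pi$ is a non-degenerate law on $\mathbb N$ with a finite moment of some positive order, then $\log N_\pi(u)=O(\log(1/u))$ as $u\to0$. Condition \eqref{eq:criterion} becomes $n^2\eps\log n\to0$, exactly as for two letters.

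If instead $\pi\{i\}$ is proportional to $i^{-1}(\log i)^{-1-\beta}$ for $i\ge2$, with $\beta>0$, then $\log N_\pi(u)$ is of order $u^{-1/\beta}$. The condition becomes $n^{2+1/\beta}\eps\to0$. Thus, for every $\theta\in(0,1/2)$, there is a marginal whose critical block length is $\eps^{-\theta}$.
\end{example}

\appendix

\section{Auxiliary results}

We use two classical facts.

The first is the martingale central limit theorem \cite[Corollary~3.1]{hh80}, combined with the Cram\'er--Wold device. Suppose that the increments of an $\mathbb R^2$-valued martingale array are bounded by constants tending to zero, and that the row sums of their conditional covariance matrices converge in probability to the identity. Then the row sums converge in distribution to a standard Gaussian vector.

The second is the Markov--Luk\'acs theorem \cite[Theorem~1.21.1]{sz75}. A polynomial of degree at most three that is non-negative on $[0,1]$ can be written as $q(\alpha q+\beta)^2+(1-q)(\alpha'q+\beta')^2$, with real $\alpha,\beta,\alpha',\beta'$.

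\begin{lemma}\label{lem:product}
If $y_1,\dots,y_n\ge-1$ are bounded martingale differences, then
\[
\E\Big|\prod_i(1+y_i)-1-\sum_iy_i\Big|\le12\sum_i\E y_i^2 .
\]
\end{lemma}
\begin{proof}
Write $L=\prod_i(1+y_i)$, $M=\sum_iy_i$ and $Q=\sum_iy_i^2$. As $\E(L-1-M)=0$, the left side equals $2\E(1+M-L)_+$. If all $y_i\ge-1/2$, then $L\ge e^{M-Q}\ge1+M-Q$. Otherwise $4Q\ge1$, and
\[
1+M-L\le1+|M|\le4Q+2|M|\sqrt Q\le5Q+M^2 .
\]
The claim follows since $\E M^2=\E Q$.
\end{proof}

\section{Additional proofs from Section~\ref{sec:finite}}

\subsection{The Gaussian computation in Proposition~\ref{prop:binary}}

\begin{lemma}\label{lem:gauss}
Let $\Lambda$ be as in the proof of Proposition~\ref{prop:binary}, and let $T$ be given by \eqref{eq:T}. As $n=3m\to\infty$,
\[
\frac1n\,\E^q(T\Lambda)\to\frac{\sqrt2}{6\pi}>\frac1{15},
\]
uniformly in $q\in[n^{-5/6},n^{-1/2}]$ and $\chi_0\in\{0,1\}$.
\end{lemma}
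\begin{proof}
It is enough to prove convergence along an arbitrary sequence of admissible values of $q$ and $\chi_0$. Put $\sigma_i=2\chi_{i-1}-1$. The sum $\sum_{i<j}Z_iZ_j$ is symmetric, hence orthogonal to $T$. Therefore
\[
\E^q(T\Lambda)=\frac12\,\E^q\Big(T\sum_{i<j}\sigma_iZ_iZ_j\Big).
\]
Both $\sigma_i$ and $\tau_i$ are predictable, and they agree as soon as a one has occurred before $i$ in its block. Thus $\sum_i\E^q(\sigma_i-\tau_i)^2\le12/q$. Replacing $\sigma_i$ by $\tau_i$ changes the double sum by at most $\sqrt{12n/q}=o(n)$ in $L^2$.

After this replacement, the sum over pairs $i<j$ lying in the same block is invariant under the exchange of the first and third blocks. So it is also orthogonal to $T$. With
\[
W_r=m^{-1/2}\sum_{i\in A_r}\tau_iZ_i,\qquad B_r=m^{-1/2}\sum_{i\in A_r}Z_i,
\]
we are left with
\begin{equation}\label{eq:cross}
\frac1n\,\E^q(T\Lambda)=\frac16\,\E^q\big[T\,(W_1B_2+W_1B_3+W_2B_3)\big]+o(1).
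\end{equation}

The three pairs $(W_r,B_r)$ are independent. Each is a sum of martingale differences whose coordinates are bounded by $(mq(1-q))^{-1/2}\to0$. The two conditional variances each add up to one, and the conditional covariances add up to $m^{-1}\sum_{i\in A_r}\tau_i$. The signs $\tau_i$ alternate, except possibly just after a one. Hence
\[
\E^q\Big|\sum_{i\in A_r}\tau_i\Big|\le1+mq=o(m).
\]
It follows that $(W_r,B_r)_{r\le3}$ converges in distribution to six independent standard Gaussian variables $(w_r,b_r)_{r\le3}$. The same estimate gives
\[
\E^q\bigg|\frac{\sum_{i\in A_2}\tau_iX_i}{\sqrt{mq(1-q)}}-W_2\bigg|\le\frac{q(1+mq)}{\sqrt{mq(1-q)}}=O(n^{-1/4}).
\]
The second factor of $T$ is exactly $\sgn(B_3-B_1)$, and the integrand in \eqref{eq:cross} is bounded in $L^2$. By the continuous mapping theorem and uniform integrability, the expectation on the right of \eqref{eq:cross} tends to
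\[
\E\big[\sgn(w_2)\sgn(b_3-b_1)(w_1b_2+w_1b_3+w_2b_3)\big]=\E|w_2|\cdot\tfrac12\E|b_3-b_1|=\frac{\sqrt2}{\pi}.\qedhere
\]
\end{proof}

\subsection{Short blocks}

In the lower bounds of this subsection we may assume that $\eps$ is smaller than an absolute constant, because the $\eps$-a.c.i.d.\ condition becomes weaker as $\eps$ grows.

\begin{lemma}\label{lem:short}
For every $\eps\in(0,1]$ there is a stationary $\eps$-a.c.i.d.\ sequence $X$ and a balanced function $T$ with $\E T(X_{1:n})\ge c\sqrt\eps$ in each of the following cases: (a) $|E|=2$ and $n=4$; (b) $|E|=3$ and $n=2$.
\end{lemma}
\begin{proof}
Put $a=\sqrt\eps$. In both cases, the conditional law of $X_{t+1}$ is an affine function of a number $q_t\in[0,1]$, which evolves by
\[
q_{t+1}=(1-\eps)(q_t+aM_{t+1})+\eps/2,\qquad\E(M_{t+1}|\cF_t)=0,\qquad\E(M_{t+1}^2|\cF_t)\le1/4 .
\]
Such a sequence is $\eps$-a.c.i.d. In equilibrium, $v=\E(q_0-1/2)^2$ satisfies $v\le(1-\eps)^2(v+\eps/4)$. Hence $v\le1/8$ and
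\begin{equation}\label{eq:64}
\E\big[q_0^2(1-q_0)^2\big]\ge(1/4-v)^2\ge1/64 .
\end{equation}

(a) The state is $(X_t,q_t)$, with an auxiliary $X_0$. Draw $X_{t+1}$ from Bernoulli$(q_t)$ and let $M_{t+1}=X_t(X_{t+1}-q_t)$. Take $T=x_1(x_2-x_3)x_4$. Successive conditioning gives
\begin{align*}
\E(X_1X_2X_4)&=\E(X_1q_1^2)+a\,\E[X_1q_1(1-q_1)]+O(\eps),\\
\E(X_1X_3X_4)&=\E(X_1q_2^2)+a\,\E[X_1X_2q_2(1-q_2)]+O(\eps).
\end{align*}
The first terms on the right differ by $O(\eps)$, since $\E(q_2-q_1|\cF_1)=O(\eps)$ and $|q_2-q_1|=O(a)$. In the terms with a factor $a$, we may replace $q_1$ and $q_2$ by $q_0$ at a cost of $O(\eps)$. Also, $\E(X_1|\cF_0)=q_0$ and $\E(X_1X_2|\cF_0)=q_0^2+O(a)$. Therefore
\[
\E T(X_{1:4})=a\,\E[q_0^2(1-q_0)^2]+O(\eps),
\]
and \eqref{eq:64} applies.

(b) Let $X_{t+1}=0$ with probability $q_t$, and $X_{t+1}=\pm1$ with probability $(1-q_t)/2$ each. Let $M_{t+1}=q_t(1-q_t)X_{t+1}$ and $T=x_1\I(x_2=0)-x_2\I(x_1=0)$. By \eqref{eq:64},
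\[
\E T(X_{1:2})=\E(X_1q_1)=(1-\eps)\,a\,\E[q_0(1-q_0)^2]\ge(1-\eps)a/64 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:twothirds}
For every $\eps\in(0,1]$, we have $\omega_2(2,\eps)\ge c\,\eps^{2/3}$ and $\omega_2(3,\eps)\le C\eps^{2/3}$.
\end{lemma}
\begin{proof}
For the lower bound, let $w=\eps^{1/3}/4$, $r=\eps/w$ and $a=\sqrt{2r}=8\sqrt2\,w$. The state is $y_t\in[-w,w]$. Draw $X_{t+1}$ from Bernoulli$(q_t)$, where $q_t=1/2+y_t$, and set
\[
y_{t+1}=(1-r)\big[y_t-a(w-|y_t|)(X_{t+1}-q_t)\big].
\]
The drift is at most $rw=\eps$ in absolute value, so $X$ is $\eps$-a.c.i.d. In equilibrium, $\E y_0^2\le(1-r)^2(\E y_0^2+a^2w^2/4)$, which gives $\E y_0^2\le w^2/4$. As $q_0(1-q_0)\ge3/16$, for small $\eps$ we obtain
\begin{align*}
\E\big[(X_1-\tfrac12)(X_2-\tfrac12)\big]&=(1-r)\,\E\big[y_0^2-a(w-|y_0|)q_0(1-q_0)\big]\\
&\le(1-r)\Big(\frac{w^2}4-\frac{3aw}{32}\Big)\le-\frac{w^2}2 .
\end{align*}
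This mean is non-negative under every mixture of i.i.d.\ laws, so $\Delta_2(X)\ge cw^2$.

For the upper bound, extend a stationary binary $\eps$-a.c.i.d.\ sequence to all integer times. Let $\cF_t=\sigma(X_s:s\le t)$ and $q_t=\E(X_{t+1}|\cF_t)$. Then $(q_t)$ is stationary, and $|\E(q_2-q_1|\cF_1)|\le\eps$ by martingale convergence. Fix $u\in[0,1]$, and now put $w=\eps^{1/3}$, $y=q_1-u$ and $\zeta=q_2-q_1$. Let $\psi$ be a primitive of $z\mapsto\arctan(z/w)$, and let
\[
B(z)=\psi(y+z)-\psi(y)-\psi'(y)z\ge0 .
\]
By stationarity, $\E B(\zeta)=-\E[\psi'(y)\zeta]\le2\eps$. We claim that
\begin{equation}\label{eq:bregman}
|\zeta|\le y^2+w^2+8B(\zeta)/w .
\end{equation}
Write $R=\sqrt{y^2+w^2}$. We may suppose that $|\zeta|>R^2$, so that $R<1$. For $|z-y|\le R^2$,
\[
\psi''(z)=\frac{w}{w^2+z^2}\ge\frac w{(R+R^2)^2}\ge\frac w{4R^2}.
\]
Thus $B(\pm R^2)\ge wR^2/8$. Convexity gives $B(\zeta)\ge w|\zeta|/8$, which proves \eqref{eq:bregman}. It follows that
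\[
\E[X_1(X_2-u)(X_3-u)]=\E[X_1(X_2-u)(y+\zeta)]\ge\E[X_1(y^2-|\zeta|)]\ge-17\eps^{2/3}.
\]
For $u\notin[0,1]$ the left side is non-negative. The same argument works with $1-X_1$ in place of $X_1$. So, for all real $\alpha,\beta,\alpha',\beta'$, the function
\[
g(x)=x_1(\alpha x_2+\beta)(\alpha x_3+\beta)+(1-x_1)(\alpha'x_2+\beta')(\alpha'x_3+\beta')
\]
satisfies
\begin{equation}\label{eq:g}
\E g(X_{1:3})\ge-17(\alpha^2+\alpha'^2)\eps^{2/3}.
\end{equation}

Let $\bar\mu$ be the symmetrization of $\cL(X_{1:3})$. The $X_i$ have equal means, $\E X_1X_2=\E X_2X_3$, and $|\E X_1X_3-\E X_1X_2|\le\eps$. Hence $\TV(\cL(X_{1:3}),\bar\mu)\le C\eps$.

Write $\nu_q$ for the law of three i.i.d.\ Bernoulli$(q)$ variables. Given $f:\{0,1\}^3\to[0,1]$, let $f_*=\min_q\int f\,\di\nu_q$. The polynomial $q\mapsto\int(f-f_*)\,\di\nu_q$ has degree at most three and maps $[0,1]$ into $[0,1]$. By the Markov--Luk\'acs theorem, it equals $\int g\,\di\nu_q$ for some $g$ as above. The coefficients of $g$ are bounded by an absolute constant, since both terms of the representation lie in $[0,1]$. Two functions with the same mean under every $\nu_q$ have the same symmetrization. Together with \eqref{eq:g}, this gives
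\[
\int f\,\di\bar\mu-f_*=\int g\,\di\bar\mu\ge-C\eps^{2/3}.
\]
By the minimax theorem, the total variation distance from $\bar\mu$ to the convex hull of $\{\nu_q:0\le q\le1\}$ equals $\max_f\big(f_*-\int f\,\di\bar\mu\big)$. Therefore $\Delta_3(X)\le C\eps^{2/3}$.
\end{proof}

\end{document}
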